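# Feedback That Yields Low Adaptive Regret Simulates a Gradient: Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient per iteration is known to be enough for low adaptive regret. This paper proves a converse for smooth, strongly convex losses on $\mathbb R^d$. The feedback may come from any randomized oracle with finitely many possible queries and answers. Suppose that some algorithm, however inefficient, has expected regret at most $r(\tau)$ on every interval of length $\tau$, where $r$ is mildly regular and $r(T)$ is at most a small constant times the horizon $T$. We show that a single query can then be turned into a stochastic gradient with second moment $O(d\,r(\tau))$ and squared bias $\tilde O(d\,r(\tau)/\tau)$. A surrogate-loss algorithm that sees only one such gradient per iteration has regret $O(d\,r(\tau)\log^3T)$ against comparators in a slightly smaller ball. The factor $d$ in the bias is optimal up to a logarithm. For static regret and stochastic optimization, the second moment needs no dimension factor. In particular, if any method attains excess risk $R/T$ with $T$ queries, for some $R\ge1$, then stochastic gradient descent attains $O(R/n)$ with $n\le T/(d\log 2T)$ queries whenever the minimizer lies in the smaller ball. Constants depend only on the condition number and the ratio of the two radii.

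## 1 Introduction

In online convex optimization, a learner picks a point in each of $T$ iterations and is charged the value of a convex loss $f_t$ at that point. Static regret compares its total loss with that of one fixed point. When the environment changes, it is more informative to make this comparison on every interval [Hazan and Seshadhri, 2007; Daniely *et al.*, 2015]. For a randomized learner with decisions $\tilde x_t$ and a comparator set $\mathcal U$, we write the strongly adaptive regret as

$$\mathrm{SAR}_{\mathcal U}(\tau)=\sup_{f_1,\dots,f_T}\ \max_{|I|=\tau}\ \sup_{u\in\mathcal U}\ \mathbb E\sum_{t\in I}\big(f_t(\tilde x_t)-f_t(u)\big).\tag{1}$$

Here $I$ ranges over the intervals of $[T]=\{1,\dots,T\}$, and the losses are fixed in advance.

Wang *et al.* [2018] showed that one gradient per iteration gives low adaptive regret, because all the experts of an ensemble can share a surrogate loss built from that gradient. The same design is used when gradients are unavailable. With function values, comparisons or compressed messages, one first manufactures a noisy gradient and then runs a gradient method.

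This leaves open whether the design loses anything. A general algorithm can pool the answers of many iterations in a nonlinear way, and can use past answers to decide what to ask next. It might succeed with feedback from which no useful gradient can be extracted. We ask how far this is possible.

**Contribution.** We answer the question for smooth, strongly convex losses and every finite, memoryless feedback oracle. No bound depends on the number of possible queries or answers.

- *Adaptive regret forces a gradient.* A nontrivial guarantee $r(\tau)$ implies that, at every point of a slightly smaller ball, one query yields a gradient estimate. Its second moment is $O(d\,r(\tau))$ and its squared bias is $\tilde O(d\,r(\tau)/\tau)$. The query costs only $O(r(T)/T)$ extra loss (Theorem 1).
- *For a single horizon, the second moment is dimension-free.* Static regret $R\ge1$, or excess risk $R/T$, gives second moment $O(R)$ and squared bias $\tilde O(dR/T)$ (Theorem 2).
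- *These gradients are enough.* A surrogate-loss algorithm recovers the original guarantee on the smaller ball, up to a factor $O(d\log^3T)$ (Theorem 3 and Corollary 1). Corollaries 2 and 3 remove the factor $d$ in exchange for a shorter horizon.
- *The dimension factor in the bias is needed.* Some oracle permits average regret $O(1/d)$, although every one-query gradient estimate has constant bias (Theorem 4).

The gradient estimates are obtained by convex duality. We prove that they exist, and we do not claim that they can always be computed efficiently.

## 2 Related Work

Adaptive regret with gradient feedback was developed by Hazan and Seshadhri [2007], Daniely *et al.* [2015] and Jun *et al.* [2017]. Wang *et al.* [2018] reduced the number of gradients per iteration to one, using surrogate losses in the style of van Erven and Koolen [2016]. With weaker feedback, Daniely *et al.* [2015] showed that multi-armed bandits admit no strongly adaptive algorithm. Lu *et al.* [2024] showed that a constant number of function values per iteration suffices, and Lu *et al.* [2026] obtained adaptive regret bounds from comparisons by estimating gradients. Each of these works treats a particular oracle.

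Hu *et al.* [2016] modeled gradient estimation by an abstract oracle with a given bias and variance, and bounded what can be achieved from that description alone. Their lower bounds indicate that, without strong convexity, the known zeroth-order estimates cannot reach the optimal bandit regret. We go in the opposite direction: we start from arbitrary feedback and an arbitrary algorithm, and construct the gradient oracle.

For general feedback, static regret has been related to the information ratio [Lattimore, 2022] and the decision-estimation coefficient [Foster *et al.*, 2022]. The resulting algorithms solve a minimax problem in each iteration. These results do not extract a gradient from the feedback.

The closest technical precedent is in statistics. Donoho and Liu [1991], Juditsky and Nemirovski [2009] and Polyanskiy and Wu [2019] showed, under various assumptions, that averaging a fixed function of the observations nearly optimally estimates a scalar linear functional over a convex model. We borrow their idea of dualizing a two-point lower bound. Our setting adds a vector-valued target, adaptively chosen queries, a price for each query, and a guarantee at every interval length. Treating the coordinates separately loses a factor $d^2$ in the second moment, which we reduce to $d$ in Theorem 1 and to a constant in Theorem 2.

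We also use the van Trees inequality [Gill and Levit, 1995], the tilted average of van Erven and Koolen [2016], and the influence function of Catoni [2012]. Theorem 4 transfers the classical gap between linear and nonlinear recovery on the $\ell_1$ ball [Kashin, 1977] to online learning.

## 3 Algorithms

This section states the two converse theorems and then gives the algorithm that matches them. The proofs are in the supplementary material.

Let $\|\cdot\|$ be the Euclidean norm and $\mathcal B$ the unit ball of $\mathbb R^d$. Fix $\beta\ge1$ and $\rho\in(0,1)$, let $\mathcal D=\rho\mathcal B$, and assume $T\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $\beta$ and $\rho$. Write $q_y(x)=\frac12\|x-y\|^2$.

**Assumption 1.** *The losses belong to a class $\mathcal F$ of 1-strongly convex functions on $\mathbb R^d$ with $\beta$-Lipschitz gradients and $\|\nabla f(0)\|\le1$. The class contains $q_y$ for every $y\in\mathcal B$.*

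Every average of such losses has its minimizer in $\mathcal B$. Thus $\mathrm{SAR}_{\mathcal B}$ is the regret against all of $\mathbb R^d$.

**Assumption 2.** *There are a finite set $\mathcal A$ of actions and a finite set $\mathcal O$ of observations. Each action $a$ specifies a decision $x(a)\in\mathbb R^d$. In iteration $t$ the learner chooses $a_t$, suffers $f_t(x(a_t))$, and sees only an observation $o_t\sim P_{f_t}(\cdot\mid a_t)$. The kernels $P_f$ are known and arbitrary.*

An action may contain any instructions besides the decision, such as a list of points to evaluate or a coordinate to differentiate. The observation may depend on the whole function. Finiteness amounts to working at some finite precision.

**Definition 1.** *A $(b,V)$-gradient at $x$ is a distribution $p$ on $\mathcal A$ together with a map $g:\mathcal A\times\mathcal O\to\mathbb R^d$ such that, for every $f\in\mathcal F$,*

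$$\|\mathbb E_f\,g(a,o)-\nabla f(x)\|^2\le b,\qquad \mathbb E_f\|g(a,o)\|^2\le V,$$

*where $a\sim p$ and $o\sim P_f(\cdot\mid a)$. It is $\varepsilon$-local if $\mathbb E_p\,x(a)=x$ and $\mathbb E_p\|x(a)-x\|^2\le\varepsilon$.*

The pair $(p,g)$ uses one action and no history. If it is $\varepsilon$-local, smoothness shows that playing it costs at most $\beta\varepsilon/2$ more than playing $x$, in expectation.

**Definition 2.** *A rate is a nondecreasing function $r:[T]\to[1,\infty)$ such that $r(\tau)/\tau$ is nonincreasing.*

### 3.1 From Adaptive Regret to Gradients

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $r$ be a rate with $r(T)\le cT$. If some algorithm satisfies $\mathrm{SAR}_{\mathcal B}(\tau)\le r(\tau)$ for all $\tau\in[T]$, then for every $x\in\mathcal D$ and $\tau\in[T]$ there is an $\varepsilon$-local $(b,V)$-gradient at $x$ with*

$$\varepsilon=C\,\frac{r(T)}T,\qquad b=C\,\frac{d\,r(\tau)\log 2\tau}{\tau},\qquad V=C\,d\,r(\tau).$$

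Adaptivity shows up in the value of $\varepsilon$. The bias and second moment are those of the short scale $\tau$, while the cost of the query is that of the longest scale $T$.

On $\mathcal B$, the losses in $\mathcal F$ are Lipschitz, strongly convex and exp-concave. Theorem 1 therefore applies to any oracle that supports adaptive regret for one of the three classes studied by Wang *et al.* [2018]. Its conclusion concerns the losses in $\mathcal F$.

### 3.2 From Static Regret to Gradients

For a finitely supported distribution $M$ on $\mathcal F$, let $F_M=\mathbb E_{f\sim M}f$. An algorithm has *excess risk* $\delta$ with $T$ queries if, for every such $M$, after $T$ iterations with i.i.d. losses from $M$ it outputs $\hat x$ with $\mathbb EF_M(\hat x)-\min F_M\le\delta$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $R\ge1$.*

*(a) If some algorithm has excess risk $R/T$ with $T$ queries, then at every $x\in\mathcal D$ there is a $(b,V)$-gradient with*

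$$b=C\,\frac{dR\log2T}{T},\qquad V=CR.$$

*(b) If some algorithm satisfies $\mathrm{SAR}_{\mathcal B}(T)\le R\le cT$, then there is such a gradient that is also $(CR/T)$-local.*

For example, static regret $K\log T$ gives second moment $O(K\log T)$. The dimension enters only through a bias that vanishes as $T$ grows.

### 3.3 From Gradients to Adaptive Regret

Suppose that we have $m\le T$ families of gradients. Family $k$ provides an $\varepsilon$-local $(b_k,V_k)$-gradient at every point of $\mathcal D$, with $V_k\ge1$. We keep one expert $i=(J,k)$ for each family $k$ and each dyadic interval $J=[(l-1)2^j+1,\,l2^j]\subseteq[T]$. The expert is active during $J$.

Experts from different families use estimates with different biases, so they cannot share one surrogate loss. Instead, each expert is charged a penalty that covers its own bias. The total weight then does not increase in expectation.

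**Algorithm 1** The meta algorithm

1. For each expert $i=(J,k)$, set $w_i=1$ and $\eta_i=1/(32(mV_k+b_k)+1)$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Receive $x_{i,t}$ from each active expert, and set $x_t=\sum_iw_i\eta_ix_{i,t}\big/\sum_iw_i\eta_i$, summing over active experts.
4. &emsp;Draw $k_t$ uniformly from $[m]$, and let $(p,g)$ be the gradient of family $k_t$ at $x_t$.
5. &emsp;Play $a_t\sim p$ and observe $o_t$. Set $G_{k,t}=m\,g(a_t,o_t)$ for $k=k_t$, and $G_{k,t}=0$ otherwise.
6. &emsp;For each active $i=(J,k)$, pass $x_t$ and $G_{k,t}$ to the expert, and compute
$$X_{i,t}=\eta_i\Big(\langle G_{k,t},x_t-x_{i,t}\rangle-\tfrac1{16}\|x_t-x_{i,t}\|^2-16b_k\Big).$$
7. &emsp;Multiply each active $w_i$ by $1+X_{i,t}+X_{i,t}^2/2$.
8. **end for**

**Algorithm 2** The algorithm for expert $i=(J,k)$

1. In the first iteration of $J$, output $x_{i,t}=0$.
2. If $t$ is the $j$-th iteration of $J$, let $x_{i,t+1}$ be the projection onto $\mathcal D$ of
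$$x_{i,t}-\frac8j\Big(G_{k,t}+\frac14(x_{i,t}-x_t)\Big).$$

Apart from producing one gradient estimate, an iteration takes $O(dm\log T)$ arithmetic operations.

**Theorem 3.** *Under Assumptions 1 and 2, and given the $m$ families above, Algorithm 1 satisfies, for all $\tau\in[T]$,*

$$\mathrm{SAR}_{\mathcal D}(\tau)\le C\min_{k\in[m]}\Big\{(mV_k+b_k)\log^2T+b_k\tau\Big\}+\frac{\beta\varepsilon\tau}2.$$

Combining the theorems gives three comparisons with arbitrary algorithms. Assumptions 1 and 2 are in force in each.

**Corollary 1.** *If some algorithm attains a rate $r$ with $r(T)\le cT$, as in Theorem 1, then Algorithm 1 with suitable gradients attains*

$$\mathrm{SAR}_{\mathcal D}(\tau)\le C\,d\,r(\tau)\log^3T\qquad\text{for all }\tau\in[T].$$

**Corollary 2.** *If some algorithm has static regret at most $R\in[1,cdT]$ against $\mathcal B$ over $dT$ iterations, then Algorithm 1 with suitable gradients attains, over $T$ iterations,*

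$$\mathrm{SAR}_{\mathcal D}(\tau)\le CR\log^2(2dT)\qquad\text{for all }\tau\in[T].$$

**Corollary 3.** *Suppose some algorithm has excess risk $R/T$ with $T$ queries, where $R\ge1$. For every $n\le T/(d\log2T)$, projected stochastic gradient descent with $n$ one-query gradient estimates has expected excess risk at most $CR/n$ on every $M$ whose minimizer lies in $\mathcal D$.*

The radius $\rho$ may be any constant below one. On sequences with $\|\nabla f_t(0)\|\le\rho$ for all $t$, regret against $\mathcal D$ is the full regret.

## 4 Examples

We examine two oracles. The first shows that the bias bounds are nearly optimal. The second shows how the theorems reduce regret lower bounds to a calculation about one query.

### 4.1 An Oracle That Needs the Dimension Factor

**Theorem 4.** *Let $d\ge4$, $T\ge d^4$ and $\mathcal F=\{q_y:y\in\mathcal B\}$. There is an oracle satisfying Assumption 2 with the following properties.*

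*(a) Some algorithm has $\mathrm{SAR}_{\mathcal B}(\tau)\le r(\tau):=C(d^2\log T+\tau/d)$ for all $\tau\in[T]$.*

*(b) Every $(b,V)$-gradient, at any point and with any $V$, has $b\ge1/4$.*

Here $r(T)\le CT/d$, so $b\ge c\,d\,r(T)/T$. At $T=d^4$, the bias bounds of Theorems 1 and 2 are therefore tight up to a factor $O(\log d)$.

### 4.2 Noisy Function Values

Let $\mathcal F=\{q_y:y\in\mathcal B\}$ and $x(a)\in\mathcal B$. Let the observation be a bit with mean $(1+f(x(a)))/4\in[1/4,3/4]$.

Take an $\varepsilon$-local $(b,V)$-gradient at $0$ with $b\le1/4$, and put $h(a)=g(a,1)-g(a,0)$. Comparing the $j$-th coordinates of its means under $q_{e_j}$ and $q_{-e_j}$ gives $\mathbb E_p[h_j(a)x_j(a)]\ge2$. Also $\mathbb E_p\|h\|^2\le8V$. Summing over $j$ and applying Cauchy–Schwarz gives $V\varepsilon\ge d^2/2$.

By Theorem 2, every static regret bound $R\ge1$ satisfies

$$R\ge c\min\{d\sqrt T,\ T/(d\log2T)\}.$$

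For large $T$ this recovers the rate $d\sqrt T$ of Shamir [2013], including its dependence on $d$. By Theorem 1, every attainable rate satisfies

$$r(\tau)\ge c\min\{dT/r(T),\ \tau/(d\log2\tau)\}.$$

## 5 Conclusion

For smooth, strongly convex losses and finite oracles, any feedback that supports low adaptive regret contains a stochastic gradient. One such gradient per iteration recovers the guarantee on a slightly smaller ball, up to a factor $\tilde O(d)$. For a single horizon, the dimension affects only the bias, where it is unavoidable.

The results concern expected regret on fixed intervals against losses chosen in advance. We do not know whether the factor $d$ in the second moment of Theorem 1 is optimal, and we have not optimized the logarithms or the dependence on $\beta$.

## Supplementary Material

### A Two Lemmas

Put $\alpha=(1-\rho)/(4(1+\beta))$, and consider a point $x$ with $\|x\|\le(1+\rho)/2$. Every $f\in\mathcal F$ satisfies $\|\nabla f(x)\|\le1+\beta$.

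A *test at $x$* is a finitely supported law $\pi$ of a pair $(f,v)\in\mathcal F\times\mathcal B$ such that

$$v\text{ and }-v\text{ have the same law},\qquad\pi(v\ne0)\le\alpha,\qquad\mathbb E_\pi\nabla f(x)=0.$$

Given a distribution $p$ on actions, draw $a\sim p$ and $(f,v)\sim\pi$ independently, and then draw $o\sim P_f(\cdot\mid a)$. Define

$$A=\mathbb E_\pi[\nabla f(x)v^\top],\qquad\phi(a,o)=\mathbb E[v\mid a,o],\qquad\mathcal J(p)=\mathbb E\|\phi(a,o)\|^2.$$

We set $\phi(a,o)=0$ when $o$ is impossible under $a$. The function $\phi$ does not depend on $p$, and $\|\phi\|\le1$.

The first lemma reduces the construction of a gradient to one inequality per test.

**Lemma 1.** *Let $b>0$, $V\ge1$ and $\varepsilon\in(0,\infty]$. Suppose that for every $x$ with $\|x\|\le(1+\rho)/2$ and every test at $x$ there is $p$ with*

$$\mathbb E_p\|x(a)-x\|^2\le\varepsilon,\qquad(\operatorname{tr}A)^2\le V\mathcal J(p)+b.\tag{2}$$

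*Then there is a $(Cb,CV)$-gradient at every $x\in\mathcal D$. If $\varepsilon\le\min\{b,(1-\rho)^2/16\}$, it can be taken $9\varepsilon$-local.*

*Proof.* **Step 1: a convex game.** Fix $x$ with $\|x\|\le(1+\rho)/2$, and put $\theta=\sqrt b/V$. Consider the pairs $(p,g)$ with $\mathbb E_p\|x(a)-x\|^2\le\varepsilon$ and $\|g\|\le1/(2\theta)$. In the variables $p$ and $\Gamma(a,o)=p(a)g(a,o)$, they form a nonempty compact convex set.

Write $e(f)=\nabla f(x)-\mathbb E_fg$. Against $(f_0,f_1,f_2,v)\in\mathcal F^3\times\mathcal B$, define the payoff

$$\Phi=\langle v,e(f_1)-e(f_2)\rangle+\theta\,\mathbb E_{f_0}\|g\|^2.$$

The first term is affine in $(p,\Gamma)$. The second is a nonnegative combination of the functions $\|\Gamma(a,o)\|^2/p(a)$, with $0/0=0$. These are convex and continuous on our set.

For such payoffs on a compact convex set, the minimax theorem [Fan, 1953] gives

$$\min_{(p,g)}\ \sup\Phi=\sup_\mu\ \min_{(p,g)}\mathbb E_\mu\Phi,$$

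where $\mu$ ranges over finitely supported laws of $(f_0,f_1,f_2,v)$.

**Step 2: the value.** Given $\mu$, define a test as follows. With probability $\alpha/3$ each, draw from $\mu$ and return $(f_0,0)$, $(f_1,v)$ or $(f_2,-v)$. Otherwise return $(q_y,0)$, where

$$y=x+\frac{\alpha}{3(1-\alpha)}\,\mathbb E_\mu\big[\nabla f_0(x)+\nabla f_1(x)+\nabla f_2(x)\big].$$

This choice makes $\mathbb E_\pi\nabla f(x)=0$. Moreover $\|y\|\le(1+\rho)/2+2\alpha(1+\beta)=1$, so $q_y\in\mathcal F$.

Take $p$ from (2) and $g=\phi/(2\theta)$, and write $\mathcal J=\mathcal J(p)$. Since $\mathbb E\langle v,\phi\rangle=\mathcal J$,

$$\mathbb E_\mu\Phi\le\frac3\alpha\Big(\operatorname{tr}A-\frac{\mathcal J}{2\theta}+\frac{\mathcal J}{4\theta}\Big)\le\frac3\alpha\Big(\sqrt b+\sqrt{V\mathcal J}-\frac{\mathcal J}{4\theta}\Big)\le\frac3\alpha(\sqrt b+\theta V)=\frac{6\sqrt b}\alpha.$$

Hence a single pair $(p,g)$ has $\Phi\le6\sqrt b/\alpha$ against every $(f_0,f_1,f_2,v)$. Taking $v=0$ gives $\mathbb E_f\|g\|^2\le6V/\alpha$ for all $f$. Maximizing over $v$ gives $\|e(f_1)-e(f_2)\|\le6\sqrt b/\alpha$ for all $f_1,f_2$.

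Fix $f_2$ and add the constant vector $e(f_2)$ to $g$. Its norm is at most $1+\beta+\sqrt{6V/\alpha}$. The result is a $(Cb,CV)$-gradient at $x$ with $\mathbb E_p\|x(a)-x\|^2\le\varepsilon$.

**Step 3: centering.** Let $x\in\mathcal D$ and $\varepsilon\le\min\{b,(1-\rho)^2/16\}$. For each unit vector $n$, apply Steps 1 and 2 at $x+2\sqrt\varepsilon\,n$, which has norm at most $(1+\rho)/2$.

By smoothness and $\varepsilon\le b$, the resulting pair is a $(Cb,CV)$-gradient at $x$. It also satisfies

$$\mathbb E_p\|x(a)-x\|^2\le9\varepsilon,\qquad\langle n,\mathbb E_px(a)-x\rangle\ge\sqrt\varepsilon.$$

By the second inequality, no hyperplane separates $x$ from these mean decisions. So $x$ is a finite convex combination of them. Take the same combination of the pairs $(p,\Gamma)$. Convexity preserves all the bounds, and now $\mathbb E_px(a)=x$. ∎

We verify (2) by running the given algorithm on perturbations of a test. Let $\xi(v)$ be an odd function with $|\xi|\le1/2$. Then $\pi_\xi=(1+\xi)\pi$ is a probability law. Denote its mean loss by $F_\xi$ and the minimizer of $F_\xi$ by $x_\xi$. The unperturbed mean loss $F_0$ is minimized at $x$.

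With $\psi_\xi=\nabla F_\xi(x)=\mathbb E_\pi[\xi(v)\nabla f(x)]$, strong convexity and smoothness give

$$\|x_\xi-x\|\le\|\psi_\xi\|\le\beta\|x_\xi-x\|.\tag{3}$$

Under $\pi_\xi$, the observation has law

$$P_\xi(o\mid a)=P_0(o\mid a)\big(1+\mathbb E[\xi(v)\mid a,o]\big)\ge\tfrac12P_0(o\mid a).\tag{4}$$

A regret bound for every fixed sequence also holds on average over random sequences. Suppose the losses on an interval $I$ are i.i.d. from $\pi_\xi$, independently of the past, and the regret bound on $I$ is $R$. Strong convexity then gives

$$\mathbb E\sum_{t\in I}\|x(a_t)-x_\xi\|^2\le2R.\tag{5}$$

For $z\in\mathbb R^d$, let $\xi_z(v)$ be $\langle z,v\rangle$ clipped to $[-1/2,1/2]$. We abbreviate the subscript $\xi_z$ to $z$.

**Lemma 2.** *Let $n\ge1$ and $B^2=8\log2n$. Let $z$ be a centered Gaussian vector with covariance at most $I/B^2$. For every $v\in\mathcal B$,*

$$\Pr\big(|\langle z,v\rangle|\ge\tfrac12\big)\le\frac1n,\qquad\mathbb E\big(\xi_z(v)-\langle z,v\rangle\big)^2\le\frac1n.$$

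*Moreover, $\mathbb E\|\psi_z-Az\|^2\le1/(16n)$.*

*Proof.* For $s\ge0$, the Gaussian tail bound gives

$$\Pr\big(|\langle z,v\rangle|\ge\tfrac12+s\big)\le2e^{-B^2/8}e^{-B^2s^2/2}=\frac1ne^{-B^2s^2/2}.$$

Taking $s=0$ proves the first claim. Integrating against $2s\,ds$ bounds the squared clipping error by $2/(nB^2)\le1/n$.

The clipping error vanishes when $v=0$, and $\pi(v\ne0)\le\alpha$. By Cauchy–Schwarz,

$$\mathbb E\|\psi_z-Az\|^2\le(1+\beta)^2\alpha\,\mathbb E_z\mathbb E_\pi\big(\xi_z(v)-\langle z,v\rangle\big)^2\le\frac{(1+\beta)^2\alpha^2}n\le\frac1{16n}.\qquad∎$$

### B Proof of Theorem 1

Fix $\tau$, a point $x$ and a test at $x$. Run the algorithm for $T$ iterations on i.i.d. losses from $\pi$. Call this process $\mathbb P_0$, and let $p$ be the law of $a_t$ averaged over $t\in[T]$. By (5),

$$\mathbb E_p\|x(a)-x\|^2\le2r(T)/T.$$

**Step 1: a large gradient must be visible under $p$.** For a perturbation $\xi$, let

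$$\chi(\xi)=\mathbb E\big[(\mathbb E[\xi(v)\mid a,o])^2\big],$$

computed under $p$ and $\pi$. We claim that

$$\|\psi_\xi\|^2\le32\beta^2\,\frac{r(\tau)}\tau\max\{1,8\tau\chi(\xi)\}.\tag{6}$$

Multiplying $\xi$ by $s\in(0,1]$ multiplies both $\|\psi_\xi\|^2$ and $\chi(\xi)$ by $s^2$. It therefore suffices to treat the case $\chi(\xi)\le1/(8\tau)$.

Choose $\lfloor T/\tau\rfloor\ge T/(2\tau)$ disjoint intervals of length $\tau$. For such an interval $I$, let $\mathbb P_I$ be the process whose losses come from $\pi$ before $I$ and from $\pi_\xi$ thereafter.

Consider the actions and observations up to the end of $I$. By the chain rule, the bound $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$, and (4),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_I)\le2\,\mathbb E_{\mathbb P_0}\sum_{t\in I}\sum_oP_0(o\mid a_t)\big(\mathbb E[\xi(v)\mid a_t,o]\big)^2.$$

The right sides sum to at most $2T\chi(\xi)$ over the chosen intervals. So one interval $I$ has divergence at most $4\tau\chi(\xi)\le1/2$. By Pinsker's inequality, its total variation distance is at most $1/2$.

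Let $\bar x$ be the average decision on this interval, and put $\delta=\|x_\xi-x\|$. We may assume $\delta>0$. By (5) and Markov's inequality, each of the probabilities

$$\mathbb P_0\big(\|\bar x-x\|\ge\delta/2\big),\qquad\mathbb P_I\big(\|\bar x-x\|<\delta/2\big)$$

is at most $8r(\tau)/(\tau\delta^2)$. For the second, note that the event implies $\|\bar x-x_\xi\|>\delta/2$. Their sum is at least $1/2$. Hence $\delta^2\le32r(\tau)/\tau$, and (6) follows from (3).

**Step 2: a random perturbation.** Take $B^2=8\log2\tau$ and $z\sim N(0,I/B^2)$. The conditional mean of $\xi_z(v)$ equals $\langle z,\phi(a,o)\rangle$ plus the conditional mean of the clipping error. By Jensen's inequality and Lemma 2,

$$\mathbb E_z\chi(\xi_z)\le\frac{2\mathcal J(p)}{B^2}+\frac2\tau.$$

Since $\|A\|_F^2=B^2\,\mathbb E\|Az\|^2$, Lemma 2 and (6) give

$$\|A\|_F^2\le2B^2\Big(\mathbb E\|\psi_z\|^2+\frac1{16\tau}\Big)\le C\,r(\tau)\Big(\mathcal J(p)+\frac{\log2\tau}\tau\Big).$$

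Finally, $(\operatorname{tr}A)^2\le d\|A\|_F^2$. Thus (2) holds with

$$\varepsilon=2r(T)/T,\qquad V=Cd\,r(\tau),\qquad b=Cd\,r(\tau)\log(2\tau)/\tau.$$

We have $\varepsilon\le b$ because $r$ is a rate, and $\varepsilon\le(1-\rho)^2/16$ because $r(T)\le cT$. Lemma 1 completes the proof. ∎

### C Proof of Theorem 2

Fix a point $x$ and a test at $x$. Let $|A|=(A^\top A)^{1/2}$ and $\nu=\operatorname{tr}|A|$, so that $|\operatorname{tr}A|\le\nu$. Put $B^2=8\log2T$ and $K=36\beta^2$.

**Step 1: the prior.** Draw $z\sim N(0,\Lambda^{-1})$, where

$$\Lambda=B^2I+\frac{T\nu}{KR}\,|A|.$$

Lemma 2 applies with $n=T$. If $\sigma_j$ are the singular values of $A$, then

$$\mathbb E\|Az\|^2=\sum_j\frac{\sigma_j^2}{B^2+T\nu\sigma_j/(KR)}\le\frac{KR}T,\qquad\operatorname{tr}\Lambda=dB^2+\frac{T\nu^2}{KR}.\tag{7}$$

Run the algorithm on i.i.d. losses from $\pi_z$. Let $h$ be the history of actions and observations, and let $p$ be the law of $a_t$ averaged over $t$ and $z$.

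In case (a), let $\hat x$ be the conditional mean of the output given $h$. In case (b), let it be the average decision. In both cases $\hat x$ is a function of $h$, and $\mathbb E\|\hat x-x_z\|^2\le2R/T$.

In case (b), combining (3), (5), (7) and Lemma 2 also gives

$$\mathbb E_p\|x(a)-x\|^2\le\frac{4R}T+2\,\mathbb E\|\psi_z\|^2\le\frac{CR}T.\tag{8}$$

**Step 2: an estimate of $Az$.** Put $\hat\psi=-\nabla F_0(\hat x)$. The function $F_z-F_0=\mathbb E_\pi[\xi_z(v)f]$ has a gradient with Lipschitz constant at most $\alpha\beta/2\le1/8$. This gradient equals $\psi_z$ at $x$ and $-\nabla F_0(x_z)$ at $x_z$. By (3),

$$\|\psi_z+\nabla F_0(x_z)\|\le\tfrac18\|\psi_z\|.$$

Consequently,

$$\|\hat\psi-Az\|\le\beta\|\hat x-x_z\|+\tfrac18\|Az\|+\tfrac98\|\psi_z-Az\|.$$

The $L^2$ norm of the right side is at most $(\sqrt2\beta+\frac34\beta+\frac9{32})\sqrt{R/T}\le3\beta\sqrt{R/T}$. Thus

$$\mathbb E\|\hat\psi-Az\|^2\le\frac{KR}{4T}.\tag{9}$$

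**Step 3: the van Trees argument.** By (4), the set of possible histories is the same for all $z$. The probability of each is a bounded Lipschitz function of $z$. The score of the joint density of $(z,h)$ therefore exists almost everywhere, and equals

$$\zeta=-\Lambda z+\sum_{t=1}^T\nabla_z\log P_z(o_t\mid a_t).$$

Integration by parts in $z$ gives $\mathbb E[(Az-\hat\psi)\zeta^\top]=-A$. Choose an orthogonal matrix $U$ with $\operatorname{tr}(AU)=\nu$. Multiplying by $U$, taking traces and applying Cauchy–Schwarz yields

$$\nu^2\le\mathbb E\|Az-\hat\psi\|^2\cdot\mathbb E\|\zeta\|^2.\tag{10}$$

The $t$-th summand of $\zeta$ has mean zero given $z$, the past and $a_t$. So all the terms of $\zeta$ are orthogonal. Moreover,

$$\nabla_zP_z(o\mid a)=P_0(o\mid a)\,\mathbb E\big[v\,\mathbf 1\{|\langle z,v\rangle|<\tfrac12\}\mid a,o\big].$$

The conditional mean equals $\phi(a,o)$ minus the contribution of the complementary event. By (4) and Jensen's inequality, for every $z$ and $a$ at which the derivative exists,

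$$\sum_o\frac{\|\nabla_zP_z(o\mid a)\|^2}{P_z(o\mid a)}\le4\sum_oP_0(o\mid a)\|\phi(a,o)\|^2+4\,\pi\big(|\langle z,v\rangle|\ge\tfrac12\big).$$

The last term does not depend on $a$, and its expectation is at most $4/T$ by Lemma 2. Hence

$$\mathbb E\|\zeta\|^2\le\operatorname{tr}\Lambda+4T\mathcal J(p)+4.$$

Substituting this bound, (7) and (9) into (10) gives

$$\nu^2\le\frac{\nu^2}4+\frac{KR}{4T}\big(dB^2+4+4T\mathcal J(p)\big).$$

Therefore $(\operatorname{tr}A)^2\le CR\,\mathcal J(p)+CdR\log(2T)/T$.

Lemma 1 with $\varepsilon=\infty$ proves (a). For (b), take $\varepsilon=CR/T$ from (8), and enlarge $b$ by a constant factor so that $\varepsilon\le b$. ∎

### D Proofs of Theorem 3 and the Corollaries

We analyze the meta algorithm in a form that also serves for Theorem 4. Write $\nabla_t=\nabla f_t(x_t)$, and let $\mathbb E_t$ denote expectation given the past.

**Lemma 3.** *Consider $N$ experts, at least one of which is active in every iteration. Expert $i$ is active on a fixed interval $J_i$ and proposes points $x_{i,t}\in\mathcal B$ determined by the past. Put $D_{i,t}=\|x_t-x_{i,t}\|$. Suppose that the expert receives scalar estimates $Y_{i,t}$ with*

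$$\big|\mathbb E_tY_{i,t}-\langle\nabla_t,x_t-x_{i,t}\rangle\big|\le\sqrt{b_i}\,D_{i,t},\qquad\mathbb E_tY_{i,t}^2\le V_iD_{i,t}^2.$$

*Starting from unit weights, use steps 3 and 7 of Algorithm 1 with*

$$\eta_i=\frac1{32(V_i+b_i)+1},\qquad X_{i,t}=\eta_i\Big(Y_{i,t}-\tfrac1{16}D_{i,t}^2-16b_i\Big).$$

*Then every expert satisfies*

$$\mathbb E\sum_{t\in J_i}\Big(\langle\nabla_t,x_t-x_{i,t}\rangle-\tfrac18D_{i,t}^2\Big)\le32b_i|J_i|+\frac{\log N}{\eta_i}.$$

*Proof.* Drop the indices, and write $Q=D^2/16+16b$ and $\ell=\langle\nabla_t,x_t-x_{i,t}\rangle$. We have $\sqrt b\,D\le Q/2$. Since $D\le2$,

$$\mathbb E_tX^2/2\le\eta^2(VD^2+Q^2)\le\eta^2\big(16V+16b+\tfrac14\big)Q\le\eta Q/2.$$

It follows that

$$\mathbb E_t[X+X^2/2]\le\eta\ell,\qquad\mathbb E_t[X-X^2/2]\ge\eta(\ell-2Q).\tag{11}$$

The weights stay positive, and the choice of $x_t$ gives $\sum_iw_i\eta_i(x_t-x_{i,t})=0$ over the active experts. By the first inequality in (11), the expected total weight of all $N$ experts never increases. By Jensen's inequality, each final weight satisfies $\mathbb E\log w_i\le\log N$.

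For every real $X$ we have $(1+X+X^2/2)(1-X+X^2/2)=1+X^4/4\ge1$. Therefore

$$\log(1+X+X^2/2)\ge-\log(1-X+X^2/2)\ge X-X^2/2.$$

Sum over $J_i$ and use the second inequality in (11). ∎

*Proof of Theorem 3.* We have $\|\mathbb E_tG_{k,t}-\nabla_t\|^2\le b_k$ and $\mathbb E_t\|G_{k,t}\|^2\le mV_k$. So Lemma 3 applies to expert $i=(J,k)$ with $b_i=b_k$, $V_i=mV_k$ and $N\le2mT$.

Define the surrogate loss

$$L_t(u)=\langle\nabla_t,u-x_t\rangle+\tfrac18\|u-x_t\|^2.$$

Strong convexity gives $f_t(x_t)-f_t(u)\le-L_t(u)$. Lemma 3 gives

$$-\mathbb E\sum_{t\in J}L_t(x_{i,t})\le32b_k|J|+C(mV_k+b_k)\log T.\tag{12}$$

Fix $u\in\mathcal D$, and put $H_t=G_{k,t}+\frac14(x_{i,t}-x_t)$. Let $j(t)$ be the position of $t$ in $J$. Expanding $\|x_{i,t+1}-u\|^2$ and telescoping gives

$$\sum_{t\in J}\langle H_t,x_{i,t}-u\rangle\le\frac1{16}\sum_{t\in J}\|x_{i,t}-u\|^2+4\sum_{t\in J}\frac{\|H_t\|^2}{j(t)}.$$

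Here $\mathbb E_t\|H_t\|^2\le2mV_k+1/2$, and $\mathbb E_tH_t$ is within $\sqrt{b_k}$ of $\nabla L_t(x_{i,t})$. Since $L_t$ is quadratic,

$$\begin{aligned}L_t(x_{i,t})-L_t(u)&=\langle\nabla L_t(x_{i,t}),x_{i,t}-u\rangle-\tfrac18\|x_{i,t}-u\|^2\\&\le\mathbb E_t\langle H_t,x_{i,t}-u\rangle-\tfrac1{16}\|x_{i,t}-u\|^2+4b_k.\end{aligned}$$

Sum over $J$ and add (12) to obtain

$$\mathbb E\sum_{t\in J}\big(f_t(x_t)-f_t(u)\big)\le36b_k|J|+C(mV_k+b_k)\log T.$$

Every interval is a disjoint union of $O(\log T)$ dyadic intervals, and we may use the same $k$ on all of them. Finally, locality gives $\mathbb E_tf_t(x(a_t))\le f_t(x_t)+\beta\varepsilon/2$. ∎

*Proof of Corollary 1.* Apply Theorem 1 at each power of two $n\le T$. This gives $m=O(\log T)$ families. For intervals of length $\tau$, use the family with $\tau/2<n\le\tau$ in Theorem 3. It satisfies

$$mV+b\le Cd\,r(\tau)\log T,\qquad b\tau\le Cd\,r(\tau)\log T,\qquad\varepsilon\tau\le Cr(\tau).\qquad∎$$

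*Proof of Corollary 2.* Theorem 2(b) with horizon $dT$ gives $V=CR$, $b=CR\log(2dT)/T$ and $\varepsilon=CR/(dT)$. Apply Theorem 3 with $m=1$. ∎

*Proof of Corollary 3.* Theorem 2(a) gives $V=CR$ and $b\le CR/n$. Start from $x_1=0$. In iteration $j$, take a step of size $\gamma_j=2/(j+1)$ against the estimate at $x_j$, and project onto $\mathcal D$.

Let $x^*\in\mathcal D$ minimize $F_M$, and put $u_j=\mathbb E\|x_j-x^*\|^2$. Strong convexity and the inequality $2\sqrt b\,s\le b+s^2$ give

$$u_{j+1}\le(1-\gamma_j)u_j+\gamma_jb+\gamma_j^2V.$$

By induction, $u_j\le b+4V/j$ for $j\ge2$. The excess risk of $x_{n+1}$ is at most $\beta u_{n+1}/2\le CR/n$. ∎

### E Proof of Theorem 4

We use the following theorem of Kashin [1977]. There is an absolute constant $C_0$ such that, for every $d$, some subspace $E\subseteq\mathbb R^d$ of dimension at least $d/2$ satisfies

$$\|h\|\le C_0\|h\|_1/\sqrt d\qquad\text{for all }h\in E.$$

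Let $\Pi$ be the orthogonal projection onto $E^\perp$. Its rank is at most $d/2$.

**The oracle.** Let $\mathcal A\subseteq\mathcal B$ be a $(1/T)$-net of $\mathcal B$ with at most $(3T)^d$ points, and set $x(a)=a$. Call $q_y$ *special* if $y$ is one of the basis vectors $e_1,\dots,e_d$.

Whatever the action, the oracle reports whether the loss is special, a uniformly random index $j\in[d]$, and a random sign $s$. Given $j$, the sign has mean $(\Pi y)_j$ if the loss is special, and mean $y_j$ otherwise.

**Part (b).** Under $q_{e_i}$, the law of the observation is an affine function of $\Pi e_i$. Hence any pair $(p,g)$ has mean $g_0+W\Pi e_i$, for a vector $g_0$ and a matrix $W$ that do not depend on $i$.

Since $\nabla q_{e_i}(x)=x-e_i$, the $d$ bias vectors are the columns of $I+Z$, where

$$Z=(g_0-x)\mathbf 1^\top+W\Pi.$$

The rank of $Z$ is at most $d/2+1$, and $I+Z$ is the identity on the kernel of $Z$. Thus $\|I+Z\|_F^2\ge d/2-1$. Some column therefore has squared norm at least $1/2-1/d\ge1/4$.

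**Part (a).** Each single directional derivative can be estimated with much smaller bias. Let $n$ be a unit vector. On $E$, the functional $\langle n,\cdot\rangle$ has norm at most $C_0/\sqrt d$ with respect to $\|\cdot\|_1$.

By the Hahn–Banach theorem, it agrees on $E$ with $\langle\kappa,\cdot\rangle$ for some $\kappa$ with $\|\kappa\|_\infty\le C_0/\sqrt d$. Then $\lambda=n-\kappa$ lies in $E^\perp$, and $\|\lambda\|\le1+C_0$.

Define $\hat y_n=d\,s\,\lambda_j$ if the loss is special, and $\hat y_n=d\,s\,n_j$ otherwise. Under $q_{e_i}$ its mean is

$$\langle\lambda,\Pi e_i\rangle=\lambda_i=\langle n,e_i\rangle-\kappa_i.$$

Under any other loss $q_y$ its mean is $\langle n,y\rangle$. In all cases, $\hat y_n$ estimates $\langle n,y\rangle$ with bias at most $C_0/\sqrt d$ and second moment at most $d(1+C_0)^2$.

Apply Lemma 3 with one expert for each interval $I$ and each $u\in\mathcal A$. The expert proposes $u$ throughout $I$. Its estimate is

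$$Y=\langle x_t,x_t-u\rangle-\|x_t-u\|\,\hat y_n,\qquad n=\frac{x_t-u}{\|x_t-u\|},$$

with $Y=0$ if $x_t=u$. The hypotheses of the lemma hold with $b_i=C_0^2/d$, $V_i=Cd$ and $\log N\le Cd\log T$. Together with strong convexity, the lemma gives

$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)\le C\big(|I|/d+d^2\log T\big)\qquad\text{for all }I\text{ and all }u\in\mathcal A.$$

The learner plays a point of $\mathcal A$ nearest to $x_t$, which does not affect the observations. The losses are 2-Lipschitz on $\mathcal B$, so rounding the decisions and the comparator to $\mathcal A$ adds at most $4$ to the regret. ∎
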